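# Adaptive Compressed Sensing of Nonnegative Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x\in\mathbf R^m$ lie in the unit $\ell^p$ ball, $0<p\le1$. With $n$ exact linear measurements, the best worst-case $\ell^2$ error has order $(\log(m/n)/n)^{1/p-1/2}$. Donoho showed that choosing the measurements adaptively changes this by at most a constant factor. We examine how far that conclusion extends. All schemes considered are deterministic.

The conclusion fails once $x$ is known to be nonnegative. For large $m/n$, and $r$ rounds of measurement with $r$ at most a fixed power of $\log(m/n)$, the minimax error has exact order

$$\min\Big\{1,\ \frac{\log(m/n)}{n\log(r+1)}\Big\}^{1/p-1/2}.$$

Thus $r$ rounds divide the logarithm of compressed sensing by $\log r$.

For schemes that must also tolerate perturbations of either sign, we allow any number of rounds. Stable $\ell^1$ recovery of nonnegative $s$-sparse vectors takes, up to constants, exactly $s\log(m/s)/\log\log(m/s)$ measurements. An explicit search attains this count, and a martingale rounding argument shows that it is necessary.

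On the signed ball, the largest gain from adaptivity, over all $n$ and $m$, is $2^{1/p-1/2}$. This is also the best constant comparing nonadaptive error with Gel'fand width, which corrects the constant stated by Donoho.

**Key Words and Phrases.** Adaptive Sampling. Optimal Recovery. Gel'fand $n$-widths. Nonnegative Sparse Recovery. Self-Similar Sets. Martingale Transforms.

## 1 Introduction

An instrument that can look at its first readings before deciding on the next ones ought to have an advantage. A central message of Donoho's *Compressed Sensing* [7] is that, in the worst case over an $\ell^p$ ball, the advantage is negligible. The instrument may read zero every time, and then it has nothing to react to.

Many sparse objects consist of intensities, masses or counts, and so are nonnegative. Such objects cannot hide behind zero readings. Still, the obvious way to use this gains nothing. Bisection spends about $\log(m/s)$ measurements on each of $s$ large coefficients, and a random nonadaptive design spends the same. *Can a deterministic instrument do better than both?*

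We show that it can, and we determine by how much.

### 1.1 Optimal Recovery Background

We keep the notation of [7]. After an orthogonal change of basis and a rescaling, the object is its own coefficient vector and lies in the unit ball $b_{p,m}$ of $\ell^p_m$. Put

$$b^+_{p,m}=\{x\in b_{p,m}: x_i\ge0\text{ for all }i\}.$$

A *scheme* evaluates at most $n$ linear functionals $\langle\xi,x\rangle$ and outputs a function $\hat x$ of the answers. It has *$r$ rounds* if the functionals come in at most $r$ batches. The size and content of each batch may depend arbitrarily on the answers to earlier batches. Define

$$E_n^{(r)}(X)=\inf\ \sup_{x\in X}\|x-\hat x\|_2,$$

the infimum being over $r$-round schemes. Then $E_n=E_n^{(1)}$ is the nonadaptive minimax error, and $E_n^{Adapt}=E_n^{(n)}$ is the fully adaptive one.

The Gel'fand width $d^n(X)$ is the infimum, over $n\times m$ matrices $\Phi$, of $\sup\{\|x\|_2:x\in X,\ \Phi x=0\}$. For $0<p\le1$ and $n<m$,

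$$d^n(b_{p,m})\asymp_p\min\Big\{1,\frac{1+\log(m/n)}{n}\Big\}^{1/p-1/2}.\tag{1.1}$$

This is due to Kashin [12] and Garnaev and Gluskin [10] for $p=1$. For $p<1$ see [7] and Foucart, Pajor, Rauhut and Ullrich [8].

Both $E_n(b_{p,m})$ and $E_n^{Adapt}(b_{p,m})$ have the order (1.1). So does $E_n(b^+_{p,m})$, because the positive and negative parts of a null vector of $\Phi$ produce the same measurements. Hence neither adaptivity nor positivity improves the order on its own.

### 1.2 Three Results

Together they do improve it.

**Theorem 1** *Let $0<p\le1$ and $\kappa\ge1$. Suppose $m/n$ exceeds a constant depending on $p$ and $\kappa$, and let $1\le r\le(\log(m/n))^\kappa$. Then*

$$E_n^{(r)}(b^+_{p,m})\asymp_{p,\kappa}\min\Big\{1,\frac{\log(m/n)}{n\log(r+1)}\Big\}^{1/p-1/2}.\tag{1.2}$$

In the regime $m\sim An^\gamma$, $\gamma>1$, studied in [7], this gives

$$E_n(b^+_{p,m})\ \ge\ c\,(\log\log m)^{1/p-1/2}\,E_n^{Adapt}(b^+_{p,m}).$$

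So Theorem 2 of [7] has no analogue on the nonnegative part of the ball, even in the convex case $p=1$.

If (1.2) continued to hold up to $r=n$, the logarithm would disappear in this regime. Our second result shows that for stable schemes the gain stops at $\log\log(m/s)$. Let

$$\sigma_s^+(x)=\min\{\|x-u\|_1:\ u\ge0,\ u\text{ has at most }s\text{ nonzeros}\}.$$

Call a scheme *$(s,K)$-stable* if $\|x-\hat x\|_1\le K\sigma_s^+(x)$ for every $x\in\mathbf R^m$, whatever its signs.

**Theorem 2** *Let $m\ge8s$ and $L=\log(m/s)$. There are absolute constants $C,c>0$ with the following properties.*

*(a) There is an explicit $(s,3)$-stable adaptive scheme using at most $CsL/\log L$ measurements. For $x\ge0$ it also obeys*

$$\|x-\hat x\|_\infty\le\sigma_s^+(x)/s,\qquad\|x-\hat x\|_2\le\sqrt{2/s}\ \sigma_s^+(x).$$

*(b) For $K\ge1$, every $(s,K)$-stable scheme, with any number of rounds, needs at least $csL/\log(KL)$ measurements.*

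Nonadaptive schemes need order $sL$ measurements for fixed $K$ [6].

Finally we return to the signed ball, where only constants are at stake.

**Theorem 3** *Let $0<p\le1$. For all $n<m$, on the class $b_{p,m}$,*

$$d^n\le E_n^{Adapt}\le E_n\le2^{1/p-1/2}\,d^n.\tag{1.3}$$

*If $m\to\infty$ with $n/\log m\to0$ and $n\log\log m/\log m\to\infty$, then*

$$E_n\to1,\qquad E_n^{Adapt}\to2^{1/2-1/p},\qquad d^n\to2^{1/2-1/p}.$$

Hence the constant $2^{1/p}$ in Theorem 2 of [7] can be lowered to $2^{1/p-1/2}$ and no further. Theorem 3 of [7] asserts $E_n\le2^{1/p-1}d^n$, and that constant is too small by a factor $\sqrt2$. Its proof takes the radius of a set to be half its diameter. The correction affects none of the rates in [7].

### 1.3 The Mechanism

Divide a set of coordinates into $B$ parts and measure the centroid of the mass. If all but a fraction $1/(2B)$ of the mass lies in one part, the centroid identifies that part. One measurement has then done the work of $\log_2B$ bisections.

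The object can defeat this guess only by leaving mass in the other parts. That mass takes no further part in the search along this branch, so it cannot defeat a later guess. In a long search, most guesses must therefore succeed. Against a nonadaptive design, by contrast, the same stray mass disturbs every measurement.

### 1.4 Contents

Sections 2 and 3 prove the lower and upper bounds of Theorem 1. Sections 4 and 5 prove the two parts of Theorem 2, and Section 6 proves Theorem 3. Section 7 records two extensions. Section 8 states what remains open and discusses related work.

Logarithms are natural. We write $x_I$ for the restriction of $x$ to $I$, and call $\mu(I)=\sum_{i\in I}x_i$ the *mass* of $I$.

## 2 Information Gathered in Rounds

We want many objects that give identical answers. We obtain them by blending each candidate with a little of the others, using geometrically decreasing weights. Blending preserves positivity and all earlier answers, and the geometric decay controls the $\ell^p$ norm.

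### 2.1 Overlap in Self-Similar Sets

**Lemma 2.1** *Let $(y_u)_{u\in U}$ be a finite family in $\mathbf R^q$, and let $0<\epsilon<1$. Let $\mathcal K$ be the set of all sums*

$$(1-\epsilon)\sum_{j\ge0}\epsilon^jy_{u_j},\qquad u_j\in U,$$

*and let $\mathcal K_u$ consist of those with $u_0=u$. Some point belongs to at least $\epsilon^q|U|$ of the sets $\mathcal K_u$.*

**Proof.** The set $\mathcal K$ is compact, and $\mathcal K_u=(1-\epsilon)y_u+\epsilon\mathcal K\subset\mathcal K$. Let $Q$ be the Euclidean unit ball and let $\eta>0$. Each set $\mathcal K_u+\epsilon\eta Q$ is a translate of $\epsilon(\mathcal K+\eta Q)$ and lies inside $\mathcal K+\eta Q$. Comparing volumes, some point lies in at least $\epsilon^q|U|$ of these sets.

Let $\eta\to0$ along a sequence for which the set of indices is constant and the points converge. The limit is the required point. QED

**Lemma 2.2** *Let $U\subset\mathbf R^m$ be finite, with Euclidean diameter $\Delta$, and let $0<\epsilon<1$. For any $r$-round scheme with $n$ measurements, there are $U'\subset U$ with $|U'|\ge\epsilon^n|U|$ and vectors $x_u\in\operatorname{conv}U$, $u\in U'$, which all produce the same answers and obey*

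$$\|x_u-u\|_2\le r\epsilon\Delta,\qquad\|x_u\|_p^p\le(1-\epsilon^p)^{-r}\max_{v\in U}\|v\|_p^p.$$

**Proof.** Start with $x_u=u$ for all $u\in U$. Suppose the current vectors agree on all earlier rounds. They then lead to the same next batch, a matrix $\Phi$ with, say, $q$ rows.

Apply Lemma 2.1 to $y_u=\Phi x_u$. For a fraction at least $\epsilon^q$ of the current indices, we get vectors

$$x_u'=(1-\epsilon)\sum_{j\ge0}\epsilon^jx_{u_j},\qquad u_0=u,$$

with a common value of $\Phi x'_u$. Keep these indices and replace $x_u$ by $x_u'$.

The new vectors are convex combinations of the old ones, so the earlier answers are unchanged. Each vector moves by at most $\epsilon\Delta$. By the $p$-triangle inequality, the largest $\|x_u\|_p^p$ grows by a factor at most $\sum_j\epsilon^{jp}=(1-\epsilon^p)^{-1}$. There are at most $r$ batches, and their sizes sum to at most $n$. QED

### 2.2 The Lower Bound in Theorem 1

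Given $s$, put $M=\lfloor m/s\rfloor$ and fix $s$ disjoint blocks of $M$ coordinates. A *pattern* is a vector with a single $1$ in each block and zeros elsewhere.

**Lemma 2.3** *If $s\log(\sqrt M/2)>(n/p)\log(8r)$, then*

$$E_n^{(r)}(b^+_{p,m})\ge2^{-2-1/p}s^{1/2-1/p}.$$

**Proof.** Let $U$ consist of the $M^s$ patterns multiplied by $a=(2s)^{-1/p}$. Then $\|u\|_p^p=1/2$ and $\Delta=a\sqrt{2s}$. Apply Lemma 2.2 with $\epsilon=(8r)^{-1/p}$. Since $(1-\epsilon^p)^{-r}\le8/7$, all the $x_u$ lie in $b^+_{p,m}$.

By hypothesis, $|U'|>2^sM^{s/2}$. This last number bounds the count of patterns that agree with a given one in at least $s/2$ blocks. So there are $u,v\in U'$ with $\|u-v\|_2\ge a\sqrt s$. As $r\epsilon\le1/8$,

$$\|x_u-x_v\|_2\ge a\sqrt s-\tfrac14a\sqrt{2s}\ge\tfrac12a\sqrt s.$$

The scheme returns the same output for both vectors, so it errs by at least $a\sqrt s/4$ on one of them. QED

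Write $\Lambda=\log(m/n)$ and take $s=\lceil4n\log(8r)/(p\Lambda)\rceil$. If $r\le\Lambda^\kappa$ and $\Lambda$ is large, then $s\le n$, and hence $\log(\sqrt M/2)>\Lambda/4$. Lemma 2.3 gives the lower bound in (1.2).

## 3 Algorithms

### 3.1 Two Nonadaptive Tools

Let $\sigma_s(v)$ be the $\ell^1$ distance from $v$ to the $s$-sparse vectors. The first tool uses few measurements at the price of a large error constant. Its proof is the usual nullspace argument [4], with the constants tracked.

**Lemma 3.1** *Let $s\le N$ and $D\ge11$. There are at most $Cs(1+\log(eN/s)/\log D)$ nonadaptive measurements which, for every $v\in\mathbf R^N$, determine a set $T$ with*

$$|T|\le s,\qquad\|v_{T^c}\|_1\le3D^2\sigma_s(v).$$

**Proof.** If $N\le4s$, measure every coordinate. Otherwise let $G$ be a $q\times N$ matrix with independent $N(0,1/q)$ entries, where $q\ge4s$. We use two standard Gaussian estimates.

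- A fixed submatrix with $4s$ columns has norm above $D$ with probability at most $e^{-q(D-2)^2/2}\le D^{-q/2}$.
- A fixed unit vector $w$ has $\|Gw\|_2\le2/D$ with probability at most $(4e/D^2)^{q/2}\le D^{-q/2}$.

On each support of size $4s$, take a $D^{-2}$-net of the unit sphere with at most $(3D^2)^{4s}$ points. Outside an event of probability at most $2(eN/4s)^{4s}(3D^2)^{4s}D^{-q/2}$, we get

$$D^{-1}\|w\|_2\le\|Gw\|_2\le D\|w\|_2\quad\text{for all $4s$-sparse }w.$$

That probability is below $1$ for some $q$ of the stated size. Fix such a $G$.

Let $Gz=0$, and split the coordinates into consecutive groups $S_0,S_1,\dots$ of size $2s$, in order of decreasing $|z_i|$. Then

$$\|z_{S_0\cup S_1}\|_2\le D^2\sum_{j\ge2}\|z_{S_j}\|_2\le D^2\sigma_{2s}(z)/\sqrt{2s}.$$

Hence $\|z\|_1\le(1+D^2)\sigma_{2s}(z)$.

Given $Gv$, choose $v'$ minimizing $\sigma_s(v')$ subject to $Gv'=Gv$. Let $T$ index its $s$ largest entries in absolute value. Since $\sigma_{2s}(v-v')\le2\sigma_s(v)$,

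$$\|v_{T^c}\|_1\le\sigma_s(v')+\|v-v'\|_1\le(3+2D^2)\sigma_s(v).$$

QED

**Lemma 3.2** *Let $1\le k\le N$. There are at most $Ck\log(eN/k)$ nonadaptive measurements which, for every $v\in\mathbf R^N$, determine a set $T'$ with*

$$|T'|=k,\qquad\|v_{(T')^c}\|_2\le3\|v\|_1/\sqrt k.$$

**Proof.** By (1.1) with $p=1$, that many measurements can be chosen so that $\|z\|_2\le\|z\|_1/\sqrt k$ on their nullspace. The Basis Pursuit solution $v'$ then has $\|v'\|_1\le\|v\|_1$ and $\|v-v'\|_2\le2\|v\|_1/\sqrt k$. Let $T'$ index its $k$ largest entries in absolute value. Its other entries have $\ell^2$ norm at most $\|v\|_1/\sqrt k$. QED

### 3.2 A Scheme with $4h$ Rounds

**Lemma 3.3** *Let $L=\log(m/s)$, and let $h$ be an integer with $1\le h\le\sqrt L$. There is a scheme with $4h$ rounds and at most $CsL/\log(h+1)$ measurements whose error on $b^+_{p,m}$ is at most $\sqrt{10}\,s^{1/2-1/p}$.*

**Proof.** Set

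$$\tau=s^{-1/p},\qquad B=\lceil(m/s)^{1/h}\rceil,\qquad D=11h^{1/8},\qquad K=3D^2.$$

Begin with a partition of the coordinates into $s$ *live* cells of size at most $B^h$.

At level $j=1,\dots,h$, cut each live cell into $B$ parts of size at most $B^{h-j}$. Let $v$ be the vector of their masses, padded with zeros to length $N=sB$. Linear measurements of $v$ are linear measurements of $x$. The level takes four rounds.

1. Apply Lemma 3.1 to $v$, obtaining $T$.
2. Measure $v_i$ for $i\in T$. Also measure $\rho=\sum_{i\notin T}v_i$, which equals $\|v_{T^c}\|_1$ by positivity.
3. If $K\rho\le\tau$, put $k_j=0$ and $T'=\emptyset$. Otherwise apply Lemma 3.2 to $v_{T^c}$ with $k_j=\min(N,\lceil K\rho/\tau\rceil)$, obtaining $T'$.
4. Measure $v_i$ for $i\in T'$.

The parts in $T\cup T'$ with mass at least $\tau$ become the live cells. All other parts are discarded. After level $h$ the live cells are singletons with known values. Output these values, with zeros elsewhere.

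*Light mass.* Any disjoint family of sets obeys $\sum_I\mu(I)^p\le\|x\|_p^p\le1$. So at each level at most $s$ parts have mass at least $\tau$, and there are never more than $s$ live cells.

Let $d_j$ be the total mass of the level-$j$ parts lighter than $\tau$. Then $\sigma_s(v)\le d_j$, so $\rho\le Kd_j$. Light parts are always discarded, so those from different levels are disjoint. Therefore

$$\sum_jd_j\le\tau^{1-p}=s\tau.\tag{3.1}$$

*Error.* A discarded part $I$ contributes at most $\mu(I)^2$ to the squared error. At level $j$ the light parts contribute at most $\tau d_j$. For the parts outside $T\cup T'$ there are three cases.

- If $k_j=0$, they contribute at most $\rho^2\le\tau d_j$.
- If $k_j=N$, there are no such parts.
- Otherwise they contribute at most $9\rho^2/k_j\le9\tau d_j$.

By (3.1), the squared error is at most $10s\tau^2$.

*Cost.* We have $\log B\le L/h+1$. Steps 1 and 2 therefore cost at most $Cs(h+L/\log D)$ in all.

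By (3.1), $\sum_jk_j\le2K^2\sum_jd_j/\tau\le2K^2s$. Also $k\log(eN/k)\le k\log B+s$ for every $k>0$. So steps 3 and 4 cost at most $Cs(h+K^2\log B)$.

Since $K^2=O(\sqrt h)$ and $h\le\sqrt L$, the total is at most $CsL/\log(h+1)$. QED

### 3.3 Proof of Theorem 1

The lower bound was proved in Section 2.2. For $r<4$, the upper bound is the known nonadaptive one.

For $r\ge4$, take $s=\lfloor c\,n\log(r+1)/\Lambda\rfloor$, where $c=c(\kappa)$ is small. If $s=0$, output zero, which has error at most $1$. Otherwise $\Lambda\le L\le2\Lambda$ once $\Lambda$ is large. Put $h=\min(\lfloor r/4\rfloor,\lfloor\sqrt L\rfloor)$. The assumption $r\le\Lambda^\kappa$ gives $\log(h+1)\asymp_\kappa\log(r+1)$. Lemma 3.3 then uses at most $n$ measurements and gives (1.2). QED

## 4 Centroid Search

If rounds are not counted, no random matrices are needed. In this section $x\in\mathbf R^m$ is arbitrary, so masses may be negative.

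### 4.1 The Search

Put

$$B=\lceil L^{1/3}\rceil,\qquad h=\lceil L/\log B\rceil,\qquad n_0=s\big[1+4h+(B+2)(2B+5)\big].$$

We maintain a partition of the coordinates into cells of known mass. Start with $s$ cells of size at most $B^h$, and measure their masses.

A step *treats* a cell $I$ of largest mass among the cells with more than one element.

1. Cut $I$ into parts $I_1,\dots,I_B$, possibly empty, of size at most $\lceil|I|/B\rceil$.
2. Measure $\sum_bb\,\mu(I_b)$ and divide by $\mu(I)$. Let $b^*\in\{1,\dots,B\}$ be nearest to this centroid. Measure $\mu(I_{b^*})$.
3. If $\mu(I_{b^*})\ge\mu(I)/2$, the step is a *hit*. Replace $I$ by $I_{b^*}$ and $I\setminus I_{b^*}$.
4. Otherwise the step is a *miss*. Measure all the nonempty parts, and replace $I$ by them.

Stop when no cell with more than one element has positive mass, or when more than $n_0$ measurements have been used. Output $\hat x_i=x_i$ if $\{i\}$ is a cell, and $\hat x_i=0$ otherwise.

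A hit costs $2$ measurements and a miss at most $B+2$. So the total is at most $n_0+B+2\le CsL/\log L$.

### 4.2 Counting the Steps

Let $S$ index the $s$ largest positive entries of $x$, or all positive entries if there are fewer. Write

$$\sigma=\sigma_s^+(x)=\|x_{S^c}\|_1,\qquad\tau=\sigma/s.$$

The search does not need to know $\tau$.

**Lemma 4.1** *At some moment of the search, every cell with more than one element has mass at most $\tau$.*

**Proof.** We use a counting principle. For $\theta>0$, a family of disjoint sets $J$, each with $\|x_J\|_1>\tau/\theta$, has at most $(1+\theta)s$ members. Indeed, at most $s$ of them meet $S$, and the others have total $\ell^1$ norm at most $s\tau$.

Suppose the lemma fails. Then every treated cell has mass above $\tau$, and the search uses more than $n_0$ measurements.

The treated cells form a forest under inclusion. Its leaves are disjoint, so there are at most $2s$ of them. Hence at most $2s$ nodes have two or more children.

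Consider a node $I$ with exactly one child $I'$. Call it *fast* if its step was a hit and $I'=I_{b^*}$. Otherwise call it *slow*. A path from a root to a leaf has at most $h$ fast nodes, since each reduces a size bound $B^j$ to $B^{j-1}$. So there are at most $2sh$ fast nodes.

We claim that a slow node obeys

$$\|x_{I\setminus I'}\|_1>\mu(I)/(2B).\tag{4.1}$$

For a hit, $I\setminus I'=I_{b^*}$ has mass at least $\mu(I)/2$, which suffices. For a miss, $I'=I_{b'}$ for some $b'$. If (4.1) failed, the centroid would be within $(B-1)/(2B)<1/2$ of $b'$. We would then have $b^*=b'$ and $\mu(I_{b'})\ge\mu(I)/2$, making the step a hit. This proves (4.1).

The sets $I\setminus I'$ for different slow nodes are disjoint, because every treated proper subset of $I$ lies in $I'$. By the counting principle there are at most $(1+2B)s$ slow nodes.

Thus at most $(2B+5)s$ nodes are not fast. The number of measurements is at most

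$$s+4sh+(B+2)(2B+5)s=n_0,$$

a contradiction. QED

### 4.3 Proof of Theorem 2(a)

At the moment given by Lemma 4.1, let $W$ be the union of the cells with more than one element. Then $|x-\hat x|\le|x_W|$ coordinatewise. Each such cell $I$ obeys

$$\|x_{I\cap S}\|_1\le\tau+\|x_{I\setminus S}\|_1,$$

and at most $s$ cells meet $S$. Hence $\|x_W\|_1\le s\tau+2\sigma=3\sigma$.

If $x\ge0$, then $\|x_W\|_\infty\le\tau$ and $\|x_W\|_1\le s\tau+\sigma=2\sigma$. Therefore $\|x_W\|_2^2\le2\sigma^2/s$. QED

## 5 The Limit of Stable Recovery

Lemma 2.2 perturbs the whole object once per round, which is too costly when there are $n$ rounds. Here we instead round each answer to a coarse grid, and perturb the object so that the rounded answer becomes exact. The perturbations form a martingale, and their total size has a bound independent of $n$.

### 5.1 Rounding the Answers

Fix a scheme. Let $M=\lfloor m/s\rfloor$, let $u$ be a uniformly random pattern as in Section 2.2, and let $0<\delta\le1/2$.

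We build random vectors $x^0=u,x^1,\dots,x^n$ and finite $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$, with $\mathcal F_0$ trivial. On input $x^t$, the first $t$ answers $y_1,\dots,y_t$ will be $\mathcal F_t$-measurable.

Condition on $\mathcal F_{t-1}$, which determines the next functional $\xi_t$. Put $Y=\langle\xi_t,x^{t-1}\rangle$. Let $a$ be a conditional median of $Y$, and let $\rho=\mathbb E[\,|Y-a|\mid\mathcal F_{t-1}]$.

Let $\varepsilon_t$ be the sign of $Y-a$. Break ties with fresh randomness so that $\varepsilon_t$ is a fair sign given $\mathcal F_{t-1}$. Define

$$v^t=\mathbb E[\varepsilon_tx^{t-1}\mid\mathcal F_{t-1}].$$

Since $\varepsilon_t$ has conditional mean zero,

$$\langle\xi_j,v^t\rangle=0\quad(j<t),\qquad\langle\xi_t,v^t\rangle=\rho.\tag{5.1}$$

If $\rho>0$, round $(Y-a)/(\delta\rho)$ to a neighbouring integer $k_t$, without bias and with fresh randomness. Let $c_t=k_t-(Y-a)/(\delta\rho)$. If $\rho=0$, put $k_t=c_t=0$. Set

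$$x^t=x^{t-1}+\delta c_tv^t,\qquad\mathcal F_t=\sigma(\mathcal F_{t-1},\varepsilon_t,k_t).$$

By (5.1), the earlier answers are unchanged, and the new answer is $y_t=a+\delta\rho k_t$. This completes the construction. With $\mathcal G_t=\sigma(u,\mathcal F_{t-1},\varepsilon_t)$, we have

$$|c_t|\le1,\qquad\mathbb E[c_t\mid\mathcal G_t]=0.\tag{5.2}$$

Also $\mathbb E[\,|k_t|\mid\mathcal F_{t-1}]\le2/\delta$. Comparison with the distribution proportional to $e^{-\delta|k|}$ bounds the conditional entropy of $k_t$ by $2+\log(1+2/\delta)$. Including the signs,

$$H(\mathcal F_n)\le n\log(45/\delta).\tag{5.3}$$

### 5.2 Size of the Perturbation

**Lemma 5.1** $\ \mathbb E\|x^n-u\|_1\le\delta s(5+17\log M)$.

The proof adapts Burkholder's weak-type inequality for martingale transforms [3]. The additional difficulty is that each direction $v^t$ depends on the earlier perturbations.

**Proof.** Coordinates outside the blocks stay zero. Fix a coordinate $i$ in a block, and write

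$$z_t=x^t_i-u_i,\qquad\alpha_t=\mathbb E[\varepsilon_tu_i\mid\mathcal F_{t-1}],\qquad\beta_t=\mathbb E[\varepsilon_tz_{t-1}\mid\mathcal F_{t-1}].$$

Thus $z_t-z_{t-1}=\delta c_t(\alpha_t+\beta_t)$.

The signs $\varepsilon_t$ are martingale differences for $(\mathcal F_t)$. So for any square-integrable $Z$, Bessel's inequality gives

$$\mathbb E\sum_t\big(\mathbb E[\varepsilon_tZ\mid\mathcal F_{t-1}]\big)^2\le\mathbb EZ^2.\tag{5.4}$$

*Absorbing the feedback.* Let $T\le n$ be an $(\mathcal F_t)$-stopping time. On $\{t\le T\}$, (5.2) gives $\mathbb E[z_T\mid\mathcal G_t]=z_{t-1}$, and hence $\beta_t=\mathbb E[\varepsilon_tz_T\mid\mathcal F_{t-1}]$. By (5.4), $\mathbb E\sum_{t\le T}\beta_t^2\le\mathbb Ez_T^2$.

The increments of $z$ are orthogonal by (5.2). Therefore

$$\mathbb Ez_T^2\le2\delta^2\,\mathbb E\sum_{t\le T}\alpha_t^2+2\delta^2\,\mathbb Ez_T^2.$$

Since $\delta\le1/2$,

$$\mathbb Ez_T^2\le4\delta^2\,\mathbb E\sum_{t\le T}\alpha_t^2.\tag{5.5}$$

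Taking $T=n$ and applying (5.4) to $u_i$, we obtain

$$\mathbb Ez_n^2\le4\delta^2/M.\tag{5.6}$$

*A weak-type bound.* The process $\pi_t=\mathbb E[u_i\mid\mathcal F_t]$ is a nonnegative martingale with $\pi_0=1/M$. Fix $\lambda\ge1/M$. Let $T$ be the first time that $\pi_t>\lambda$, or $n$ if there is no such time. Then $\mathbb P(T<n)\le1/(M\lambda)$.

Define a convex function on $[0,\infty)$ by $\phi(w)=w^2$ for $w\le2\lambda$ and $\phi(w)=4\lambda w-4\lambda^2$ otherwise. Note that $0\le\phi(w)\le4\lambda w$.

We have $\mathbb E[\pi_t\mid\mathcal F_{t-1},\varepsilon_t]=\pi_{t-1}+\varepsilon_t\alpha_t$ and $|\alpha_t|\le\pi_{t-1}$. On $\{t\le T\}$, this conditional mean lies in $[0,2\lambda]$. Jensen's inequality then gives

$$\mathbb E[\phi(\pi_t)\mid\mathcal F_{t-1}]\ge\phi(\pi_{t-1})+\alpha_t^2.$$

Summing over $t\le T$,

$$\mathbb E\sum_{t\le T}\alpha_t^2\le\mathbb E\phi(\pi_T)\le4\lambda/M.$$

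By (5.5) and Chebyshev's inequality,

$$\mathbb P(|z_n|>\delta\lambda)\le\mathbb P(T<n)+\frac{\mathbb Ez_T^2}{\delta^2\lambda^2}\le\frac{17}{M\lambda}.\tag{5.7}$$

Now integrate this probability over $\lambda$. Use the trivial bound on $[0,1/M]$, (5.7) on $[1/M,1]$, and (5.6) on $[1,\infty)$. The result is $\mathbb E|z_n|\le\delta(5+17\log M)/M$. Sum over the $sM$ coordinates. QED

### 5.3 Proof of Theorem 2(b)

Suppose the scheme is $(s,K)$-stable, and take

$$\delta=\frac1{2(K+1)(5+17\log M)}.$$

Its output $\hat x$ on $x^n$ is $\mathcal F_n$-measurable. Since $\sigma_s^+(x^n)\le\|x^n-u\|_1$, Lemma 5.1 gives

$$\mathbb E\|\hat x-u\|_1\le(K+1)\,\mathbb E\|x^n-u\|_1\le s/2.$$

In each block, guess that the $1$ of $u$ sits at a largest entry of $\hat x$. A block with a wrong guess contributes at least $1$ to $\|\hat x-u\|_1$. So at most $s/2$ guesses are wrong on average. Fano's inequality, applied block by block, gives

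$$H(u\mid\mathcal F_n)\le s\log2+\tfrac s2\log M.$$

Now $H(u)=s\log M$ and $M\ge8$. With (5.3),

$$n\log(45/\delta)\ge s\big(\tfrac12\log M-\log2\big)\ge\tfrac s6\log M.$$

This is the stated bound. QED

## 6 The Signed Ball

**Proof of Theorem 3.** Run any adaptive scheme on the zero vector, and let $\Phi$ collect the functionals it uses. If $\Phi x=0$, the inputs $x$ and $-x$ produce that same run. This gives $d^n\le E_n^{Adapt}$, as in [7].

Next fix $\Phi$, and let $w=\sup\{\|x\|_2:x\in b_{p,m},\ \Phi x=0\}$. By the $p$-triangle inequality, each set $\{x\in b_{p,m}:\Phi x=y\}$ has diameter at most $2^{1/p}w$. By Jung's theorem, a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. Outputting the centre of that ball proves (1.3).

*The nonadaptive error.* Fix $\epsilon>0$ small, and apply Lemma 2.2 with $r=1$ and $U=\{e_1,\dots,e_m\}$. We get $k\ge\epsilon^nm$ vectors with the same measurements, each within $\sqrt2\epsilon$ of a different $e_i$. Since $n=o(\log m)$, we have $k\to\infty$.

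After multiplication by $(1-\epsilon^p)^{1/p}$, these vectors lie in $b_{p,m}$ and still have equal measurements. A ball containing $k$ of the $e_i$ has radius at least $\sqrt{1-1/k}$. Hence

$$1\ge E_n\ge(1-\epsilon^p)^{1/p}\big(\sqrt{1-1/k}-\sqrt2\epsilon\big).$$

Letting $m\to\infty$ and then $\epsilon\to0$ shows that $E_n\to1$. By (1.3), $\liminf d^n\ge2^{1/2-1/p}$.

*The adaptive error.* The hypotheses on $n$ let us run Centroid Search on both $x$ and $-x$, with a parameter $s\to\infty$. Output every coordinate isolated in either run, and zeros elsewhere.

Suppose that $x_j>0$ and that $j$ is not isolated. Put $R=\sum_{i\ne j}|x_i|$, so that $\sigma_s^+(x)\le R$. By Lemma 4.1, at some moment $j$ lay in a cell of mass at most $R/s$. Therefore

$$x_j\le(1+1/s)R\le(1+1/s)(1-x_j^p)^{1/p},$$

and so $x_j^p\le(s+1)/(2s+1)$. The second run handles negative entries in the same way. Thus

$$\|x-\hat x\|_2^2\le\|x-\hat x\|_\infty^{2-p}\,\|x\|_p^p\le\Big(\frac{s+1}{2s+1}\Big)^{2/p-1}\longrightarrow2^{1-2/p}.$$

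So $\limsup E_n^{Adapt}\le2^{1/2-1/p}$. Since $d^n\le E_n^{Adapt}$, both remaining limits follow. QED

## 7 Immediate Extensions

### 7.1 Known Signs

Reflecting a coordinate is an orthogonal map that preserves every $\ell^p$ norm. So Theorems 1 and 2 hold for any sign pattern known in advance.

### 7.2 Quadratic Measurements

Suppose measurements may be polynomials of degree at most two. Without adaptivity, the error on $b_{p,m}$ is still at least $d^n(b_{p,m})$. Indeed, if the $n$ linear parts vanish at $x$, then $x$ and $-x$ give the same answers.

With adaptivity, we can run Centroid Search on $(x_i^2)$ and then measure the isolated coordinates linearly. This at most doubles the cost. For $x\in b_{p,m}$ and any $0<p<2$, Section 4.3 gives

$$\|x-\hat x\|_2^2\le2\sigma_s^+\big((x_i^2)\big)\le2s^{1-2/p}$$

from $O(sL/\log L)$ measurements. With quadratic measurements, therefore, the gain from adaptivity is unbounded on the signed ball as well.

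## 8 Conclusion

### 8.1 Summary

The near-equivalence of adaptive and nonadaptive sensing in [7] depends on the signs being unknown. With known signs, $r$ rounds save a factor of order $\log r$ in measurements, for $r$ up to any fixed power of $\log(m/n)$. For stable recovery, the largest possible saving has order $\log\log(m/s)$.

Two questions remain open when $m\sim An^\gamma$, $\gamma>1$. First, we have not determined $E_n^{Adapt}(b^+_{p,m})$ with unlimited rounds and no stability requirement. Theorem 1 limits the rounds, and the perturbations of Section 5 take both signs. Second, the extremal examples in Theorem 3 have $n=o(\log m)$, so they do not give the best constant in this regime.

### 8.2 Related Work

For convex symmetric classes, adaptivity gains at most a factor $2$ (Gal and Micchelli [9]), and Kon and Novak [13] gave examples with a small strict gain. Novak [15] showed that the gain can be unbounded on a convex nonsymmetric class, with error in the maximum norm. That is the closest precedent for Theorem 1 known to us. Assadi, Chakrabarty and Khanna [2] study deterministic linear queries to nonnegative vectors for a different task, finding one element of the support.

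Randomized adaptive schemes, which may fail with small probability on each input, can do far better than deterministic ones. Indyk, Price and Woodruff [11] use $O(s\log\log(m/s))$ measurements; see also [14, 16]. They too locate a coordinate from a ratio of two measurements, and they reduce the interfering mass by random hashing. Here hashing is replaced by the fact that interfering mass can be spent only once. Searching nested cells for heavy coordinates is standard [5]. With noisy measurements the problem is different [1].

Volume comparisons and geometric superpositions of sparse vectors appear in the nonadaptive lower bounds of Do Ba, Indyk, Price and Woodruff [6]. Section 2 builds on those ideas.
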